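# Differentially Private Near Neighbor Counting in Every Norm: The Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate near neighbor counting can be done privately with dimension-independent error in $\ell_1$ and $\ell_2$, provided the queries are non-adaptive. We study what the dimension costs outside this setting.

For **every** norm on $\mathbb R^d$, we give an $(\epsilon,\delta)$-differentially private data structure that answers **all** ball queries simultaneously, with additive error $\tilde O(\sqrt d/\epsilon)$ and radius approximation $O(\log\log d)$. For a large constant approximation $c$, the exponent of $d$ is $\frac12+2^{-\Omega(c)}$. We also show that $\sqrt d/\epsilon$ is optimal, up to logarithmic factors, for each norm individually.

For non-adaptive queries the geometry does matter. We determine the optimal error for every symmetric norm: it is $\tilde\Theta((1+C_2/c)/\epsilon)$, where $C_2$ is the cotype 2 constant. Our upper bounds concern error only, as the preprocessing is not polynomial time.

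## 1 Introduction

A basic task in differential privacy [DMNS06] is to publish a data structure from which anyone can estimate how many sensitive points lie within distance $r$ of a query $q$. In the approximate version, points at distance between $r$ and $cr$ may be counted or ignored. Huang and Yi [HY21] solved this version with error exponential in the dimension $d$. Andoni, Indyk, Mahabadi and Narayanan [AIMN23] removed the dimension from the error altogether. For the Euclidean norm they obtained additive error $n^{O(1/c^2)}$ on $n$ points, with multiplicative error $1\pm o(1)$.

Their guarantee has two restrictions. It relies on hashing that is available for $\ell_2$ and $\ell_1$ but not for general norms. It also holds for each query separately, and their extension to adaptive queries multiplies the error by at least $d$. This leaves a general question: *given a norm, how must the error depend on the dimension?*

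**Our contribution.** Let $X$ be a dataset of at most $n$ points, and let $B(q,r)$ be the closed ball of the given norm. An answer is *$(c,\zeta,\Delta)$-correct* if

$$(1-\zeta)\,|X\cap B(q,r)|-\Delta\ \le\ \mathrm{ans}(q)\ \le\ (1+\zeta)\,|X\cap B(q,cr)|+\Delta .$$

A guarantee is *pointwise* if each fixed query is answered correctly with the stated probability. It is *uniform* if, with that probability, all queries are answered correctly at once. A uniform guarantee covers any number of adaptive queries. Throughout, $\epsilon,\delta,\zeta\in(0,\frac12]$ and $\Delta\ge1$, and $\tilde O$ hides a fixed power of $\log(2nd/\delta)$. No constant depends on the norm.

**Theorem 1.1.** *For every norm on $\mathbb R^d$, radius $r>0$ and integer $J\ge1$, there is a data structure with the following properties.*

1. *(Privacy) The entire data structure is $(\epsilon,\delta)$-differentially private.*
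2. *(Accuracy) With probability $1-\delta$ it is uniformly $(c,\zeta,\Delta)$-correct, where*
$$c=O(J),\qquad \Delta=\tilde O\left(\frac{d^{\,1/2+2^{-J}}+1/\zeta}{\epsilon}\right).$$
*In particular, $c=O(\log\log (4d))$ suffices for $\Delta=\tilde O((\sqrt d+1/\zeta)/\epsilon)$.*
3. *(Size) It consists of at most $n$ weighted points. A query adds up the weights in one ball.*

No bound on the diameter of the data is needed. The next theorem shows that no norm allows substantially smaller error.

**Theorem 1.2.** *Fix any norm on $\mathbb R^d$, any $c\ge1$, and $\delta\le\epsilon/\sqrt d$. If an $(\epsilon,\delta)$-differentially private data structure is uniformly $(c,\frac12,\Delta)$-correct with probability $2/3$, then*
$$\Delta=\Omega\left(\min\left\{n,\ \frac{\sqrt d}{c\,\epsilon\log (2d)}\right\}\right).$$

So for $n\geq\sqrt d/\epsilon$, and $c$ between a constant times $\log\log d$ and $\mathrm{polylog}(d)$, the optimal uniform error is $\tilde\Theta(\sqrt d/\epsilon)$ in every normed space. In particular, the dimension independence in [AIMN23] cannot extend to a uniform guarantee.

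The pointwise error does depend on the norm. The *Gaussian cotype 2 constant* $C_2$ is the least number such that
$$\sum_j\|v_j\|^2\le C_2^2\ \mathbb E\Big\|\sum_j g_jv_j\Big\|^2$$
for all finite families of vectors, where the $g_j$ are independent standard Gaussians. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For such a norm, put
$$\phi(k)=\|e_1+\dots+e_k\|,\qquad \kappa=\max_{1\le k\le l\le d}\frac{\phi(k)/\sqrt k}{\phi(l)/\sqrt l}.$$

**Theorem 1.3.**

1. *Fix any norm, any $c\ge1$, and $\delta\le\epsilon/\sqrt d$. If an $(\epsilon,\delta)$-differentially private data structure is pointwise $(c,\frac12,\Delta)$-correct with probability $2/3$, then*
$$\Delta=\Omega\big(\min\{n,\ (1+C_2/c)/\epsilon\}\big).$$
2. *For every symmetric norm and every $c$ above an absolute constant, there is an $(\epsilon,\delta)$-differentially private data structure that is pointwise $(c,\zeta,\Delta)$-correct with probability $1-\delta$, where*
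$$\Delta=\tilde O\big((1/\zeta+\kappa/c)/\epsilon\big).$$
*Moreover, $\kappa=O(C_2\sqrt{\log(2d)})$, so the two bounds match for constant $\zeta$.*

Up to logarithmic factors, the optimal errors are therefore as follows, in the ranges of $c$ given above.

| Norm | Pointwise | Uniform |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | $1/\epsilon$ | $\sqrt d/\epsilon$ |
| $\ell_p$, $2<p\le\infty$ | $(1+d^{1/2-1/p}/c)/\epsilon$ | $\sqrt d/\epsilon$ |
| Sum of the $k$ largest magnitudes | $(1+\sqrt{d/k}/c)/\epsilon$ | $\sqrt d/\epsilon$ |
| Any symmetric norm | $(1+C_2/c)/\epsilon$ | $\sqrt d/\epsilon$ |
| Any norm | at least $(1+C_2/c)/\epsilon$ | $\sqrt d/\epsilon$ |

Two questions remain open. We do not know whether a constant $c$ suffices for error $\tilde O(\sqrt d/\epsilon)$ in every norm. We also know only an exponential-time implementation of one preprocessing step, so our results do not replace the fast Euclidean algorithm of [AIMN23].

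**Overview of the techniques.** The core of Theorem 1.1 is to locate a single cluster of about $\sqrt d$ points. Adding Gaussian noise to its mean can fail badly, because the unit ball may be very long in Euclidean terms. We add the noise anyway, at some scale $\sigma$, and let each data point project the noisy mean onto a ball around itself. In suitable coordinates, all these projections lie within Euclidean distance about $\sqrt{\sigma d}$ of each other. Their mean can therefore be released with noise of scale about $\sqrt\sigma$. Each repetition takes another square root and enlarges the balls by one cluster diameter, so $\log\log d$ rounds suffice.

To handle arbitrary datasets, we need a substitute for locality-sensitive hashing. We repeatedly remove a random subset $S$ of small diameter, chosen with probability proportional to $\lambda^{|S|}$. This is not private, but it is stable: a new point joins at most one cluster and barely changes the distribution of everything else. The argument works in any metric space.

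For symmetric norms, we describe each cluster by noisy Gaussian kernel sums on random sets of coordinates. Both lower bounds come from one inequality, which limits how quickly a private output can respond to translating a Gaussian sample.

### 1.1 Related work

Aumüller, Boninsegna and Silvestri [ABS25] simplified the Euclidean data structure of [AIMN23]. Kalavas and Psarros [KP26] study the problem without privacy.

We know of no earlier treatment of general norms in high dimension, but generic tools apply. The relative-error mechanism of [GGK+25] gives error $\tilde O(d^{3/2}/\epsilon)$ on a bounded, discretized domain. After dimension reduction it also gives polylogarithmic pointwise error in $\ell_2$, so we do not count that case as a contribution. The $K$-norm mechanism [HT10] locates a single cluster in any norm from order $d/\epsilon$ points. Locating a cluster from $\tilde O(\sqrt d/\epsilon)$ points was known in Euclidean space [NSV16, TCK+22].

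Theorem 1.3 has counterparts in sketching. Andoni, Krauthgamer and Razenshteyn [AKR15] characterized the norms with constant-size sketches. Błasiok et al. [BBC+17] determined the streaming complexity of symmetric norms, using a parameter that agrees with $\kappa$ up to logarithmic factors.

Several of our ingredients are borrowed:

- The bound on a projection's error by Gaussian width underlies the projection mechanism [NTZ13]. There one projects onto a public body. Here each point projects onto its own body, in order to reduce the sensitivity of the next release.
- Iterative refinement of a private mean appears in [BDKU20].
- The privacy accounting for our partition is inspired by private set cover [GLM+10].
- Coordinate sampling by levels follows [IW05, BBC+17], and our kernel release follows [RR07, WNM23].
- Lemma B.1 is a form of the fingerprinting, or score, argument [BUV14, CWZ23].

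## 2 Preliminaries

**Differential Privacy (DP):** Write $P\approx_{\epsilon,\delta}Q$ if $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$, and likewise with $P$ and $Q$ exchanged. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathcal A(X)\approx_{\epsilon,\delta}\mathcal A(X+x)$ whenever $X+x$ is obtained from $X$ by adding one point.

Datasets are multisets, and we regard copies of a point as distinct elements. The bound $n$ is public. The data structure is built without seeing the queries, and all algorithms and answer maps are assumed measurable. We use basic adaptive composition and the following facts.

**Lemma 2.1** ([DR14, GDGK20, BBG18]).

1. *For $\epsilon,\beta\le\frac12$, adding $\mathcal N(0,\sigma^2I)$ to two vectors at Euclidean distance at most $D$ makes them $\approx_{\epsilon,\beta}$, provided $\sigma\ge 2D\sqrt{\ln(2/\beta)}/\epsilon$.*
2. *Truncated Laplace noise, whose magnitude is always $O(\log(1/\beta))$, makes a count $(\frac12,\beta)$-DP.*
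3. *If each point is kept independently with probability $\gamma$ before an $(\epsilon,\delta)$-DP algorithm is run, the result is $(\ln(1+\gamma(e^\epsilon-1)),\gamma\delta)$-DP.*

**Convex Geometry:** Let $K$ be the unit ball of $\|\cdot\|$, and let $\|y\|_*=\max_{v\in K}\langle y,v\rangle$. Let $g\sim\mathcal N(0,I_d)$. We use the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier.

**Lemma 2.2** ([FT79]; see [Pis89, Chapters 2–3]). *For every norm on $\mathbb R^d$ there are linear coordinates in which $\mathbb E\|g\|\le1$ and $\mathbb E\|g\|_*=O(d\log(2d))$.*

Any norm $N$ is $\sqrt{\pi/2}\,\mathbb EN(g)$-Lipschitz with respect to $\|\cdot\|_2$. Gaussian concentration then gives
$$N(g)=O\big(\sqrt{\log(2/\beta)}\big)\,\mathbb EN(g)\quad\text{with probability at least }1-\beta.\tag{1}$$

## 3 Upper Bound

We first reduce counting to describing one cluster. We then solve that problem in every norm. The description for symmetric norms is in Appendix A.

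### 3.1 Setup

Let $\rho=3r$, $\beta=\delta/(10n)$ and $L=\ln(2nd/\beta)$. A *cluster* is a multiset of diameter at most $2\rho$. Subsets of clusters are clusters, and so is the empty set.

**Definition 3.1.** A *$(c,t)$-summary* maps each cluster $S$ with $|S|\ge t$ to a description of a random set $H(S)\subseteq\mathbb R^d$, with two properties.

1. If $S+x$ is also a cluster, then $H(S)\approx_{1,\beta}H(S+x)$.
2. For each $q$, with probability at least $1-\beta$,
$$S\cap B(q,\rho)\ne\emptyset\ \Longrightarrow\ q\in H(S),\qquad\quad q\in H(S)\ \Longrightarrow\ S\subseteq B(q,c\rho).$$

The summary is *uniform* if, with probability at least $1-\beta$, these implications hold for all $q$.

### 3.2 Algorithm

Fix a $(c,t)$-summary. Let the integer $b=O(L)$ bound the noise in Lemma 2.1(2), and set
$$\gamma=\frac{\epsilon}{20},\qquad \lambda=\frac1{20\ln(2/\beta)},\qquad t_1=\max\{t,\lceil 3b/\zeta\rceil\}.$$

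**Algorithm 1: Data Structure**

1. Form $Y$ by keeping each point of $X$ independently with probability $\gamma$. Initialize the *pool* to $Y$.
2. For $j=1,\dots,n$, draw a cluster $S_j$ from among the subsets of the pool, with probability proportional to $\lambda^{|S_j|}$. Remove it from the pool.
3. For each $j$, let $\tilde n_j$ be $|S_j|$ plus truncated Laplace noise. If $\tilde n_j\ge t_1+b+1$, release $(\tilde n_j,H(S_j))$.

**Answering a query:** Return $\gamma^{-1}\sum_j\tilde n_j$, summed over the released clusters with $q\in H(S_j)$.

### 3.3 Analysis

**Privacy:** The main point is the stability of Step 2.

**Lemma 3.2.** *Let $P$ be the law of $(S_1,\dots,S_n)$ when the initial pool is $Y$. Let $P'$ be its law when the initial pool is $Y+x$ and $x$ is erased from the result. Then $P\approx_{\ln2,\beta}P'$.*

*Proof.* Consider a sequence drawn from $P$. Let $I_j$ indicate that $S_j+x$ is a cluster, and put
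$$p_j=\mathbb E_P[I_j\mid S_1,\dots,S_{j-1}],\qquad a_j=\prod_{i\le j}(1+\lambda p_i)^{-1}.$$
Adding $x$ to the pool in round $j$ multiplies the total weight of all clusters by exactly $1+\lambda p_j$. Once $x$ has been removed, the two processes have the same transition probabilities. Summing over the round in which $x$ is removed, including the case that it never is, gives the likelihood ratio
$$W:=\frac{P'(S_1,\dots,S_n)}{P(S_1,\dots,S_n)}=a_n+\sum_{j=1}^n\lambda a_jI_j .$$
Since $a_{j-1}-a_j=\lambda a_jp_j$, we have $\sum_j\lambda a_jp_j=1-a_n$. Therefore
$$W-1=\sum_{j=1}^n\lambda a_j(I_j-p_j).$$

The number $a_j$ is determined before round $j$, so the partial sums form a martingale under $P$. Its increments have magnitude at most $\lambda$. Its conditional variances sum to at most $\sum_j\lambda^2a_jp_j\le\lambda$. For the event $F=\{|W-1|>\frac12\}$, Freedman's inequality [Fre75] gives
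$$P(F)\le2\exp\left(-\frac{1/4}{2(\lambda+\lambda/6)}\right)\le 2e^{-1/(10\lambda)}\le\beta .$$
Also $\mathbb E_PW^2\le1+\lambda\le2$. By Cauchy–Schwarz,
$$P'(F)=\mathbb E_P[W\mathbf 1_F]\le2e^{-1/(20\lambda)}=\beta.$$
Outside $F$ the ratio lies in $[\frac12,\frac32]$, which proves the lemma. $\square$

**Lemma 3.3 (Privacy).** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* Compare Step 3 on two clusters $S$ and $S+x$. If $|S|<t_1$, neither is ever released. Otherwise the outputs are $\approx_{3/2,2\beta}$ by composition.

When Step 2 is run on $Y+x$, at most one cluster contains $x$. Erasing $x$ before Step 3 therefore changes the output law by at most $(\frac32,2\beta)$. Combining this with Lemma 3.2 shows that Steps 2–3 are $(3,7\beta)$-DP as a function of $Y$. Since $e^3-1<20$, Lemma 2.1(3) completes the proof. $\square$

**Accuracy:** A union bound over a net of queries would cost a factor $d$ in the sampling step. We avoid this by using only balls centered at data points.

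**Lemma 3.4 (Accuracy).** *With probability $1-\delta$, Algorithm 1 is pointwise $(9c,\zeta,\Delta)$-correct, where $\Delta=\tilde O((t+1/\zeta)/\epsilon)$. If the summary is uniform, so is this guarantee.*

*Proof.* Every cluster of size at least $t_2=t_1+2b+1$ is released. Every released cluster satisfies $|\tilde n_j-|S_j||\le\frac\zeta3|S_j|$.

Suppose the pool contains a cluster of size $T$. The subsets of that cluster have total weight $(1+\lambda)^T$, whereas all sets of size below $t_2$ have total weight at most $(n+1)^{t_2}$. For a suitable $T=O(t_2L^2)$, the next cluster thus has size at least $t_2$ with probability at least $1-\beta$.

Hence the following events all hold, except with probability $4n\beta\le\delta$.

- **(a)** Every round that starts with a cluster of size $T$ in the pool produces a released cluster.
- **(b)** Every released summary is correct for $q$, or for all $q$ in the uniform case.
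- **(c)** For each of the at most $2n$ balls $B=B(x,s)$ with $x\in X$ and $s\in\{2r,6cr\}$,
$$\big|\gamma^{-1}|Y\cap B|-|X\cap B|\big|\le\tfrac\zeta3|X\cap B|+O\big(L/(\gamma\zeta)\big).$$

Event (c) is a Chernoff bound.

By (a), nonempty clusters are removed and released until the pool has no cluster of size $T$. This happens within $n$ rounds. So each ball of radius $\rho$ contains fewer than $T$ points of $Y$ outside the released clusters. By (b),
$$(1-\tfrac\zeta3)\big(|Y\cap B(q,3r)|-T\big)\ \le\ \gamma\cdot\mathrm{ans}(q)\ \le\ (1+\tfrac\zeta3)\,|Y\cap B(q,3cr)| .$$

If some $x\in X$ lies in $B(q,r)$, then $B(q,r)\subseteq B(x,2r)\subseteq B(q,3r)$, and (c) gives the required lower bound. If there is no such $x$, that bound is trivial.

If some $x\in Y$ lies in $B(q,3cr)$, then $B(q,3cr)\subseteq B(x,6cr)\subseteq B(q,9cr)$, and (c) gives the upper bound. If there is no such $x$, the answer is $0$.

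In both cases the additive error is $O((T+L/\zeta)/\gamma)$. $\square$

**Runtime:** Step 2 can be carried out by enumerating subsets, which takes exponential time. The summaries below use only averaging, Gaussian sampling, Fourier features and Euclidean projection onto balls of the norm.

### 3.4 A summary for every norm

Use the coordinates of Lemma 2.2, and rescale the data so that $2\rho=1$. We may assume $J\le\lceil\log_2\log_2(4d)\rceil$, since at that value $d^{2^{-J}}\le2$.

Put $\beta'=\beta/(3(J+1))$. By (1), there are numbers $w=\tilde O(d)$ and $h=\tilde O(1)$ such that
$$\mathbb P[\|g\|_*>w]\le\beta',\qquad \mathbb P[\|g\|>h]\le\beta,\qquad \max_{v\in K}\|v\|_2\le w .$$
The last bound holds because $\max_{v\in K}\|v\|_2$ is the Lipschitz constant of $\|\cdot\|_*$. With $t$ to be chosen below, define
$$\Gamma=2(J+1)\sqrt{\ln(2/\beta')},\qquad R_0=w,\qquad \sigma_j=\frac{\Gamma R_j}{t},\qquad R_{j+1}=\sqrt{8Jw\sigma_j}.$$
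Let $\Pi_A$ denote Euclidean projection onto a closed convex set $A$. Let $g_0,\dots,g_J$ be independent copies of $g$.

**Algorithm 2: Center of a cluster $S$**

1. Let $s_0$ be the mean of $S$, and let $y_0=s_0+\sigma_0g_0$.
2. For $j=1,\dots,J$, let
$$s_j=\frac1{|S|}\sum_{z\in S}\Pi_{z+jK}(y_{j-1}),\qquad y_j=s_j+\sigma_jg_j .$$
3. Output $H(S)=B(y_J,\,J+\frac52)$.

**Lemma 3.5 (Contraction).** *We always have $s_j\in s_0+jK$. Moreover, let $S'\supseteq S$ be a cluster and let $1\le j\le J$. If $\|g_{j-1}\|_*\le w$, then the set $\{\Pi_{z+jK}(y_{j-1}):z\in S'\}$ has Euclidean diameter at most $R_j$.*

*Proof.* The projection onto $z+jK$ differs from $z$ by a vector in $jK$. Averaging over $z\in S$ proves the first claim.

For the second, fix $z\in S'$. Since $S'$ is a cluster, $\|s_0-z\|\le1$. Hence $s:=s_{j-1}$ lies in $z+jK$. Let $p=\Pi_{z+jK}(y_{j-1})$. The optimality condition for a projection gives $\langle y_{j-1}-p,\,s-p\rangle\le0$. Since $p-s\in2jK$, it follows that
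$$\|p-s\|_2^2\le\langle y_{j-1}-s,\,p-s\rangle=\sigma_{j-1}\langle g_{j-1},\,p-s\rangle\le2Jw\sigma_{j-1}=R_j^2/4 .$$
So all the projections are within $R_j/2$ of the same point $s$. $\square$

**Lemma 3.6.** *Algorithm 2 is a uniform $(4J+9,\,t)$-summary for some $t=\tilde O(d^{\,1/2+2^{-J}})$.*

*Proof. Privacy.* Fix clusters $S$ and $S'=S+x$ with $|S|\ge t$. For the analysis, modify both runs so that they abort before round $j\geq1$ if the projections of $y_{j-1}$ onto the balls $z+jK$, $z\in S'$, have Euclidean diameter above $R_j$. This is the same test of $y_{j-1}$ in both runs.

Adding a point to at least $t$ others moves their mean by at most $1/t$ times the diameter of the enlarged set. Thus, given the same previous outputs and no abort, the two values of $s_j$ are within Euclidean distance $R_j/t$. This also holds for $j=0$, since $S'$ has Euclidean diameter at most $w$.

By Lemma 2.1(1), each round satisfies $\approx_{1/(J+1),\beta'}$. The modified runs therefore satisfy $\approx_{1,(J+1)\beta'}$. By Lemma 3.5, either run aborts with probability at most $J\beta'$, and otherwise it agrees with the original run. So the original runs satisfy $\approx_{1,(2J+1)\beta'}$, and $(2J+1)\beta'\le\beta$.

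*Accuracy.* Put $a=8J\Gamma^2w/t^2$. The definitions give $\sigma_{j+1}/a=\sqrt{\sigma_j/a}$ and $\sigma_0/a=t/(8J\Gamma)\le t$. Hence
$$\sigma_J\le a\,t^{2^{-J}}=\frac{8J\Gamma^2w}{t^{\,2-2^{-J}}}.$$
Choose
$$t=\Big\lceil(8J\Gamma^2wh)^{1/(2-2^{-J})}\Big\rceil=\tilde O\big(d^{\,1/2+2^{-J}}\big).$$
Then $\sigma_J\le1/h$, so $\|y_J-s_J\|\le1$ with probability at least $1-\beta$.

On this event, every $z\in S$ satisfies $\|y_J-z\|\le J+2$. Every query within $\rho=\frac12$ of a point of $S$ then lies in $H(S)$. Every query in $H(S)$ is within $2J+\frac92=(4J+9)\rho$ of all points of $S$. $\square$

Lemmas 3.3, 3.4 and 3.6 prove Theorem 1.1, with $c=9(4J+9)$.

## A Upper Bound for Symmetric Norms

We prove Theorem 1.3(2), starting with the comparison of $\kappa$ and $C_2$. A symmetric norm is monotone in the magnitudes of the coordinates. For $k\le l$, apply the cotype inequality to the indicator vectors of $\lfloor l/k\rfloor$ disjoint blocks of size $k$. This gives
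$$\frac{l}{2k}\,\phi(k)^2\le C_2^2\,\phi(l)^2\ \mathbb E\max_{j\le d}g_j^2 ,$$
so $\kappa=O(C_2\sqrt{\log(2d)})$. By Lemmas 3.3 and 3.4, it remains to prove the following. Set $m=1000$.

**Lemma A.1.** *For $c\ge40m$, every symmetric norm has a $(c,t)$-summary with $t=\tilde O(1+\kappa/c)$.*

*Proof.* Scale so that $\rho=1$. Write $|v|$ for the coordinatewise absolute value of $v$, and $v_1^*\ge\dots\ge v_d^*$ for its sorted entries. Monotonicity and the triangle inequality give
$$v_k^*\le\frac{\|v\|}{\phi(k)},\qquad \phi(k)\le m\,\phi(\lceil k/m\rceil),\qquad \big\|(v^*_{\lceil i/(2m)\rceil})_{i\le d}\big\|\le2m\|v\|.\tag{2}$$
For the last bound, split the indices into residue classes modulo $2m$.

The *levels* are the powers of two $k\le d$, and there are $\Lambda=\lfloor\log_2d\rfloor+1$ of them. Put
$$\eta=\frac c{10\Lambda},\qquad Q=3m^{3/2}\kappa\sqrt{\ln(ed)},\qquad \alpha=\min\left\{\frac1{10},\frac\eta Q\right\}.$$

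**One experiment at level $k$.** Let $\sigma=Q/\phi(k)$. Form $I\subseteq[d]$ by keeping each coordinate independently with probability $1/k$. Define
$$\omega_x(q)=\exp\left(-\frac{\|(x-q)_I\|_2^2}{2\sigma^2}\right),\qquad F(q)=\frac1{|S|}\sum_{x\in S}\omega_x(q).$$
For $i\in I$ we have
$$\sigma^2\partial_iF(q)=\frac1{|S|}\sum_{x\in S}\omega_x(q)\,(x_i-q_i).\tag{3}$$

Draw standard Gaussian vectors $h_1,\dots,h_M\in\mathbb R^I$, and consider the unit vectors
$$\Psi(x)=M^{-1/2}\big(\cos(\langle h_j,x_I\rangle/\sigma),\ \sin(\langle h_j,x_I\rangle/\sigma)\big)_{j\le M}.$$
Release $I$, the $h_j$, and
$$\psi=\frac1{|S|}\sum_{x\in S}\Psi(x)+\mathcal N(0,\tau^2I_{2M}).$$
Set $\tilde F(q)=\langle\psi,\Psi(q)\rangle$.

The summary runs an odd number $O(L)$ of independent experiments at each level. The concatenated means have Euclidean sensitivity $O(\sqrt{L\Lambda}/t)$. So $\tau=\tilde O(1/t)$ gives the privacy required in Definition 3.1.

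Fix $q$ and $I$. We claim that, with probability at least $0.99$,
$$|\tilde F(q)-F(q)|\le\alpha,\qquad \sigma\,|\partial_i\tilde F(q)-\partial_iF(q)|\le\alpha\quad\text{for all }i\in I.\tag{4}$$
Without the added noise, $\tilde F(q)$ and $\sigma\partial_i\tilde F(q)$ are averages of $M$ independent unbiased estimates, each of second moment at most $1$. Take $M$ to be a large constant times $d/\alpha^2$. By Chebyshev's inequality and a union bound, with probability $0.995$ all these sampling errors are at most $\alpha/2$, and
$$\|\sigma\partial_i\Psi(q)\|_2^2=\frac1M\sum_jh_{j,i}^2\le2\quad\text{for all }i\in I.$$
The added noise then contributes Gaussians of variance at most $2\tau^2$. For a suitable $t=\tilde O(1/\alpha)=\tilde O(1+\kappa/c)$, they are all at most $\alpha/2$ in magnitude with probability $0.995$. This proves the claim.

The *value* of the experiment at $q$ is
$$V=\begin{cases}\infty&\text{if }\tilde F(q)<3/4,\\ \sigma^2\max_{i\in I}|\partial_i\tilde F(q)|&\text{otherwise,}\end{cases}$$
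where an empty maximum is $0$. Under (4), each quantity in (3) is estimated to within $\sigma\alpha\le\eta/\phi(k)$.

**The set $H(S)$.** Let $V_k$ be the median value at level $k$. Define vectors $y$ and $e$ by $y_i=V_k$ and $e_i=\eta/\phi(k)$ for $k\le i<2k$, $i\le d$. Then $\|e\|\le\eta\Lambda=c/10$. Put $q$ in $H(S)$ if and only if $y$ is finite and $\|y\|\le c/4$.

**Near queries.** Suppose $S$ meets $B(q,1)$, so that $\|x-q\|\le3$ for all $x\in S$. Let $k'=\lceil k/m\rceil$. For any $v$ with $\|v\|\le3$, (2) and the definition of $\kappa$ give
$$\sum_{i\ge k'}(v_i^*)^2\le\sum_{i\ge k'}\frac9{\phi(i)^2}\le\frac{9\kappa^2k'}{\phi(k')^2}\sum_{i\le d}\frac1i\le\frac{9\kappa^2km^2\ln(ed)}{\phi(k)^2}=\frac{k\sigma^2}m .$$
The set $I$ meets the $k'-1$ largest coordinates of $|v|$ with probability at most $1/m$. Hence
$$\mathbb E\min\{1,\|v_I\|_2^2/\sigma^2\}\le 2/m.$$
Applying this to each $v=x-q$ gives $\mathbb E[1-F(q)]\le2/m$. So $F(q)\ge0.9$ with probability at least $1-20/m$, and then (4) makes $V$ finite.

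Let $u=\frac1{|S|}\sum_{x\in S}|x-q|$, so that $\|u\|\le3$. With probability at least $1-1/m$, the set $I$ misses the $k'-1$ largest coordinates of $u$. By (3) and (4), with probability at least $0.9$,
$$V\le u^*_{k'}+\eta/\phi(k).$$
By a Chernoff bound, all the medians satisfy this with probability at least $1-\beta$. Then $y_i\le u^*_{\lceil i/(2m)\rceil}+e_i$ for all $i$. By (2), $\|y\|\le6m+c/10\le c/4$, so $q\in H(S)$.

**Far queries.** Suppose $\|x_0-q\|>c$ for some $x_0\in S$. Define, coordinatewise,
$$u=\frac1{|S|}\sum_{x\in S}|x-x_0|,\qquad z=\max\{\tfrac12|x_0-q|-u,\ 0\}.$$
Then $\|u\|\le2$, and so $\|z\|>c/2-2$.

If (4) holds and $V$ is finite, then $F(q)\ge\frac12$. By (3), this implies $\sigma^2|\partial_iF(q)|\ge z_i$ for all $i\in I$. The set $I$ meets the $k$ largest coordinates of $z$ with probability at least $1-1/e>0.63$. Therefore, with probability at least $0.62$,
$$V\ge z_k^*-\eta/\phi(k).$$
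All the medians satisfy this with probability at least $1-\beta$. Then $y_i+e_i\ge z_i^*$ for all $i$. So either $y$ has an infinite entry, or $\|y\|>c/2-2-c/10>c/4$. In both cases $q\notin H(S)$. $\square$

## B Lower Bounds

### B.1 Gaussian samples

By scaling, take $r=2000$. Let $t=\lfloor20\Delta\rfloor+1$. If $t>n$, then $\Delta\ge n/20$ and we are done, so assume $t\le n$. Put
$$A=2t(\epsilon+\delta\sqrt d).$$
Since $\delta\le\epsilon/\sqrt d$ and $\Delta\ge1$, we have $A=O(\epsilon\Delta)$. It suffices to bound $A$ from below.

Let $E$ be a Euclidean space of dimension at most $d$. Let $U:E\to\mathbb R^d$ be linear, with $\mathbb E\|Ug\|\le1$ for a standard Gaussian $g$ in $E$. For $\theta\in E$, run the algorithm on the points
$$U(\theta+g_1),\dots,U(\theta+g_t),$$
where the $g_i$ are independent copies of $g$. Call the output $\mathcal D$, and write $\mathbb P_\theta$ and $\mathbb E_\theta$ for this experiment.

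By two applications of Markov's inequality, with probability at least $0.99$ at least $0.9t$ of the points lie within $r/2$ of $U\theta$. Since $\Delta<t/20$, on this event every correct answer satisfies
$$\mathrm{ans}(q)>\tfrac t4\ \text{ if }\|q-U\theta\|\le\tfrac r2,\qquad \mathrm{ans}(q)<\tfrac t4\ \text{ if }\|q-U\theta\|\ge(c+1)r.\tag{5}$$

**Lemma B.1.** *Let $f$ map outputs into the Euclidean unit ball of $E$. Then $\operatorname{div}_\theta\,\mathbb E_\theta f(\mathcal D)\le A$ for every $\theta$.*

*Proof.* Differentiating the Gaussian density shows that the divergence equals $\sum_{i\le t}\mathbb E_\theta\langle f(\mathcal D),g_i\rangle$.

Fix $i$, and let $\mathcal D'$ be the output when point $i$ is omitted. Put $Z=\langle f(\mathcal D),g_i\rangle$ and $Z'=\langle f(\mathcal D'),g_i\rangle$. Condition on $G=(g_1,\dots,g_t)$, and integrate the privacy inequalities over the level sets of the positive and negative parts. Since $|Z|,|Z'|\le\|g_i\|_2$, this gives
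$$\mathbb E[Z\mid G]\le\mathbb E[Z'\mid G]+(e^\epsilon-1)\,\mathbb E[\,|Z'|\mid G]+2\delta\|g_i\|_2 .$$
Because $\mathcal D'$ is independent of $g_i$, we have $\mathbb EZ'=0$ and $\mathbb E|Z'|\le1$. Thus $\mathbb EZ\le2\epsilon+2\delta\sqrt d$. Summing over $i$ proves the lemma. $\square$

### B.2 Uniform guarantees

*Proof of Theorem 1.2.* Use the coordinates of Lemma 2.2, and let $U$ be the identity. Enumerate $\mathbb Q^d$. From $\mathcal D$, select the first $q$ with $\mathrm{ans}(q)>t/4$, if there is one. Let $f_q(\theta)$ be the probability that $q$ is selected. This is a smooth function of $\theta$.

Put $K'=(c+1)rK$. Uniform correctness and (5) give
$$\sum_q f_q(\theta)\,\mathbf 1[\theta\in q+K']\ge0.66\quad\text{for every }\theta.\tag{6}$$

Fix $\theta_0$ and a finite set of points $q$ with $\nabla f_q(\theta_0)\neq0$. Apply Lemma B.1 to the function that equals $\nabla f_q(\theta_0)/\|\nabla f_q(\theta_0)\|_2$ when one of these points $q$ is selected, and $0$ otherwise. Letting the finite set grow gives
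$$\sum_q\|\nabla f_q(\theta_0)\|_2\le A\quad\text{for every }\theta_0.\tag{7}$$

Let $\chi$ be the density of $\mathcal N(0,s^2I_d)$, and let $v_d$ be the volume of the Euclidean unit ball. The $L_1$ Sobolev inequality, followed by Hölder's inequality, gives
$$\int\|\nabla(\chi f_q)\|_2\ \ge\ d\,v_d^{1/d}\,\|\chi f_q\|_{L_{d/(d-1)}}\ \ge\ d\left(\frac{v_d}{\operatorname{vol}K'}\right)^{1/d}\int_{q+K'}\chi f_q .$$
Sum over $q$, using (6), (7) and $\sum_qf_q\le1$:
$$A+\int\|\nabla\chi\|_2\ \ge\ 0.66\,d\left(\frac{v_d}{\operatorname{vol}K'}\right)^{1/d}.$$
The integral on the left tends to $0$ as $s\to\infty$. By Urysohn's inequality [Pis89, Chapter 1] and Lemma 2.2,
$$\left(\frac{\operatorname{vol}K}{v_d}\right)^{1/d}\le\frac{\mathbb E\|g\|_*}{\mathbb E\|g\|_2}=O\big(\sqrt d\log(2d)\big).$$
Hence $A=\Omega\big(\sqrt d/(c\log(2d))\big)$. $\square$

### B.3 Pointwise guarantees

*Proof of Theorem 1.3(1).* The event $\mathrm{ans}(q)>t/4$ has probability at least $2/3$ on $t$ copies of $q$, and at most $1/3$ on the empty dataset. Adding one point changes any probability by at most $2\epsilon+\delta$. So $A\ge1/3$, and it remains to show $C_2=O(cA)$.

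Take nonzero vectors $v_1,\dots,v_N$, normalized so that $\mathbb E\|\sum_jg_jv_j\|^2=1$. Put $s^2=\sum_j\|v_j\|^2$. We must show $s=O(cA)$.

Let $E\subseteq\mathbb R^N$ be the orthogonal complement of the kernel of the map $e_j\mapsto v_j$, and let $U$ be the restriction of this map to $E$. Let $u_j$ be the orthogonal projection of $e_j$ onto $E$. Then
$$\dim E\le d,\qquad Uu_j=v_j,\qquad \mathbb E\|Ug\|\le1,\qquad \Big\|\sum_ja_ju_j\Big\|_2\le\|a\|_2\ \text{ for all }a\in\mathbb R^N.$$

Put $\ell_j=(c+1)r/\|v_j\|$ and $h(\theta,q)=\mathbb P_\theta[\mathrm{ans}(q)>t/4]$. For $b$ in the box $\prod_j[0,\ell_j]$, define
$$\theta(b)=\sum_jb_ju_j,\qquad q_j(b)=\ell_jv_j+\sum_{i\ne j}b_iv_i .$$
For fixed $b$, the function
$$f(\mathcal D)=\sum_j\frac{\|v_j\|}s\,\mathbf 1[\mathrm{ans}(q_j(b))>t/4]\;u_j$$
takes values in the unit ball of $E$. Lemma B.1 gives
$$\sum_j\frac{\|v_j\|}s\,\big\langle\nabla_\theta h(\theta(b),q_j(b)),\,u_j\big\rangle\le A.\tag{8}$$

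The query $q_j(b)$ does not depend on $b_j$. So the $j$th inner product in (8) is the derivative of $h(\theta(b),q_j(b))$ with respect to $b_j$. We evaluate this function at the two endpoints using (5).

- At $b_j=\ell_j$, the query equals $U\theta(b)$, so $h\ge0.66$.
- At $b_j=0$, the query is at distance $(c+1)r$ from $U\theta(b)$, so $h\le0.34$.

Averaging (8) over the box therefore gives
$$A\ \ge\ \sum_j\frac{\|v_j\|}s\cdot\frac{0.32}{\ell_j}\ =\ \frac{0.32\,s}{(c+1)r}.$$
Thus $s=O(cA)$, as required. $\square$
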